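# Discount Schedules for Growth Optimal Investment with Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study investment with proportional transaction costs in a homogeneous Markov market of known distribution. In period $n$ the investor follows the Bellman equation with discount $\delta_n$. For every nonincreasing schedule $\{\delta_n\}$ we show that the worst case loss of log-wealth has the exact order $\sum_{i<n}(\delta_i+1-\delta_{i+1}/\delta_i)$. Hence the strategy is growth optimal in every market if and only if $\delta_n\to0$ and $\delta_{n+1}/\delta_n\to1$ in Cesàro mean. For slowly decreasing schedules we find the exact constant. In stationary markets every vanishing schedule is growth optimal.

## 1 Introduction

This paper concerns an investor who pays proportional transaction costs and wants his wealth to grow as fast as possible. In period $n$ he trades as if the future were discounted at rate $\delta_n$, so he plans about $1/\delta_n$ periods ahead. He must become more far-sighted as time passes. We ask how fast he may do so, and what a given schedule $\{\delta_n\}$ costs him.

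Without costs it is enough to look one period ahead, see Algoet and Cover [1]. With costs, Schäfer [11] proved that a vanishing discount strategy is optimal in expectation in stationary Markov markets. Györfi and Vajda [7] proved almost sure optimality in every homogeneous Markov market with bounded returns, provided that $\delta_n\downarrow0$ and

$$\frac{\delta_n-\delta_{n+1}}{\delta_{n+1}^2}\to0,\qquad \sum_n\frac1{n^2\delta_n^2}<\infty. \tag{1}$$

Györfi and Walk [8] gave data driven versions for stationary ergodic Markov markets. Optimal strategies of other kinds have been obtained by limiting arguments. Palczewski and Stettner [10] did so under Feller and uniform ergodicity assumptions, and Bahsoun, Evstigneev and Taksar [3] did so in the von Neumann–Gale model. For the strategy of [7] in a general Markov market, we know of no sufficient condition weaker than (1), no necessary condition, and no sharp rate.

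We determine the worst case regret of every nonincreasing schedule up to a constant factor, and obtain from it a necessary and sufficient condition. Every schedule allowed by (1) has worst case regret of larger order than $\sqrt n$. The schedule $\delta_n=1/(n+1)$, which (1) excludes, has regret $O(\log n)$ almost surely. The discount can also vanish too fast: $\delta_n=\exp(-n^{0.99})$ is always growth optimal, but $\delta_n=0.99^n$ is not.

Section 2 describes the market and Section 3 the discounted control problem. The results are stated in Section 4 and summarized in Section 5. Section 6 contains the proofs.

## 2 Mathematical Setup: Wealth, Costs and Regret

We use the model of [7]. There are $d\ge2$ assets with return vectors $X_1,X_2,\dots$. A *market* is a process such that

(i) $\{X_n\}$ is a homogeneous first order Markov process, with an arbitrary Borel kernel $P$ and an arbitrary initial distribution;

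(ii) $X_n\in\mathcal X=[a_1,a_2]^d$ for some $0<a_1<1<a_2<\infty$.

Put $\mathcal F_n=\sigma(X_1,\dots,X_n)$. A strategy is a sequence of $\mathcal F_{n-1}$-measurable portfolios $b_n$ in the simplex $\Delta_d$. We write $|y|$ for the sum of the coordinates of $y\ge0$, and $y\circ x$ for the coordinatewise product.

Sales and purchases are charged at rates $c_s,c_p\in(0,1)$. Put

$$\kappa=\log\frac{1+c_p}{1-c_s},\qquad \rho=1-e^{-\kappa}=\frac{c_s+c_p}{1+c_p}.$$

One dollar of any asset buys $e^{-\kappa}$ dollars of another. Thus dollar holdings $z\ge0$ are *affordable* from holdings $y\ge 0$ if $y-z$ belongs to

$$\mathcal K=\Big\{u:\ \sum_j\big(e^{-\kappa}(u^{(j)})^+-(u^{(j)})^-\big)\ge0\Big\}.$$

The function defining $\mathcal K$ is concave and positively homogeneous, so $\mathcal K$ is a convex cone. In particular, affordability is transitive and additive, and

$$y-z\in\mathcal K\quad\text{whenever } y,z\ge0 \text{ and } |z|\le e^{-\kappa}|y|. \tag{2}$$

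The cost factor $w(b,b',x)$ is the largest $t$ such that $t\langle b,x\rangle b'$ is affordable from $b\circ x$. It is continuous, and $e^{-\kappa}\le w\le1$. The wealth evolves as

$$S_1=\langle b_1,X_1\rangle,\qquad S_{n+1}=S_n\,w(b_n,b_{n+1},X_n)\langle b_{n+1},X_{n+1}\rangle .$$

Let $S_n^*$ be the wealth of the strategy under study. Its *regret* against a competitor with wealth $S_n$ is

$$R_n=\log S_n-\log S_n^* .$$

The strategy is *growth optimal* if $\limsup_n R_n/n\le0$ a.s. for every competitor.

## 3 The Related Discounted Control Problem

Write $Pf(b,x)=\int f(b,x')P(dx'|x)$ and

$$v(b,b',x)=\log w(b,b',x)+\int\log\langle b',x'\rangle P(dx'|x).$$

For $0<\delta<1$ the discounted Bellman equation is

$$F_\delta(b,x)=\max_{b'}\{v(b,b',x)+(1-\delta)PF_\delta(b',x)\}. \tag{3}$$

By contraction it has a unique solution among the bounded Borel functions that are continuous in $b$. The solution is continuous in $\delta$, and Borel maximizers exist. The functions $F_\delta(\cdot,x)$ are equicontinuous, because $b$ enters the right side only through $\log w$. Decisions depend only on the *relative values*

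$$D_\delta(b,\tilde b,x)=F_\delta(b,x)-F_\delta(\tilde b,x).$$

We also need (3) in terms of holdings. For $y\ne0$ put $H_\delta(y,x)=\log|y|+F_\delta(b,x)$, where $b\circ x$ is proportional to $y$. Then

$$H_\delta(y,x)=\max_z\int\big[\delta\log|z\circ x'|+(1-\delta)H_\delta(z\circ x',x')\big]P(dx'|x), \tag{4}$$

where $z\neq0$ runs over the holdings affordable from $y$. By iteration, $H_\delta$ is the largest expected log-wealth after an independent random number $T$ of periods, where $\mathbb P\{T=u\}=\delta(1-\delta)^{u-1}$ for $u\ge1$.

**Remark 1.** With finitely many states and actions, one policy is optimal for all small discounts (Blackwell [4]). Here the state space is infinite and nothing is assumed about recurrence. The decision in a given state may keep changing as $\delta\to0$.

## 4 Optimal Discount Schedules

**The strategy** (Strategy 1 of [7]). Given a deterministic schedule $\delta_n\in(0,1)$, put $b_1^*=(1/d,\dots,1/d)$ and

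$$b_{n+1}^*\in\arg\max_{b'}\{v(b_n^*,b',X_n)+(1-\delta_n)PF_{\delta_n}(b',X_n)\}. \tag{5}$$

All results hold for every measurable way of breaking ties. Define

$$\gamma_i=\frac{|\delta_i-\delta_{i+1}|}{\max(\delta_i,\delta_{i+1})},\qquad A_n=\sum_{i=1}^{n-1}(\delta_i+\gamma_i).$$

The term $\delta_i$ measures impatience, and $\gamma_i$ measures the change of horizon. We always have $A_n\to\infty$. Indeed, $\delta_{i+1}\ge(1-\gamma_i)\delta_i$ and $\gamma_i<1$, so $\sum\gamma_i<\infty$ forces $\inf\delta_i>0$.

**Theorem 1.** *For every schedule, every market and every competitor, the strategy (5) satisfies*

$$\mathbb E R_n\le\kappa(A_n+2)+\log\frac{a_2}{a_1}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{R_n}{A_n}\le\kappa\quad a.s.$$

This order is attained for each monotone schedule, at all times simultaneously.

**Theorem 2.** *There is $c>0$, depending only on an upper bound for $\kappa$, with the following property. For every nonincreasing schedule there is a market with returns in $[e^{-2\kappa},e^{2\kappa}]^d$ in which the regret of (5) against buying and holding the first asset satisfies*

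$$\mathbb ER_n\ge\kappa(cA_n-2)\qquad\text{for all }n.$$

*This market follows one of two deterministic trajectories, each with probability $1/2$.*

**Corollary 1.** *For a nonincreasing schedule, the strategy (5) is growth optimal in every market if and only if*

$$\delta_n\to0\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\frac{\delta_{i+1}}{\delta_i}\to1. \tag{6}$$

**Table 1.** Order of the worst case regret

| $\delta_n$ | regret |
|---|---|
| $(n+1)^{-\alpha}$, $0<\alpha<1$ | $n^{1-\alpha}$ |
| $(n+1)^{-\alpha}$, $\alpha\ge1$ | $\log n$ |
| $\exp(-n^\alpha)$, $0<\alpha<1$ | $n^\alpha$ |
| $q^n$, $0<q<1$ | $n$ |

**Remark 2.** The second condition in (1) and monotonicity imply $\sqrt n\,\delta_n\to\infty$, and so $A_n/\sqrt n\to\infty$. For $\delta_n=1/(n+1)$ we have $A_n\le2\log n$, and Theorem 1 gives $S_n\le n^{2\kappa+o(1)}S_n^*$ a.s. With the commission $0.0015$ used in [7], the exponent is about $0.006$.

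**Remark 3.** No nonincreasing schedule has bounded worst case regret, but the regret can grow arbitrarily slowly. If $1=m_1<m_2<\cdots$ and $\delta_n=1/m_{k+1}$ for $m_k\le n<m_{k+1}$, then $A_n\le2k$ on that interval.

For slowly decreasing schedules, including all those that satisfy (1), we obtain the exact constant.

**Theorem 3.** *Let $\delta_n\downarrow0$ and $(\delta_n-\delta_{n+1})/\delta_n^2\to0$. Then, for every market and every competitor,*

$$\limsup_{n\to\infty}\frac{R_n}{\sum_{i\le n}\delta_i}\le\frac{c_s+c_p}{1+c_p}\quad a.s.$$

*There are a deterministic market and a competitor for which the ratio converges to this constant.*

Finally, the failure of fast schedules requires a nonstationary market.

**Theorem 4.** *Let the market be stationary, with marginal distribution $\pi$. Then for $\pi$-almost every $x$ the functions $D_\delta(\cdot,\cdot,x)$ converge uniformly as $\delta\to0$. Moreover, (5) is growth optimal for every schedule with $\delta_n\to0$, monotone or not.*

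**Remark 4.** Several ideas in the proofs come from earlier work. Summing the changes of a value function along a run is the method of [11] and [7], and is familiar from adaptive Monte Carlo [2]. Lemma 1 is a version for relative values of an estimate in [11, 7]. It saves a factor $1/\delta$, and a similar square was removed from a step size condition for Halpern's iteration by Xu [13]. The fact that pooling accounts does not increase costs is used by Blum and Kalai [5]. The convergence in Theorem 4 adapts the Mather measure argument of Davini, Fathi, Iturriaga and Zavidovique [6] from deterministic continuous problems to measurable kernels.

## 5 Summary

In the worst case the vanishing discount strategy loses an amount of order $\kappa$ whenever one planning horizon elapses, and again in each period by which the horizon has doubled since the previous such period. This gives the regret of every monotone schedule and the criterion (6). In stationary markets changes of horizon do not affect the growth rate. For schedules that are not monotone we proved that $A_n=o(n)$ is sufficient for optimality in every market, and we do not know whether it is necessary.

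## 6 Proofs

**Lemma 1.** *For $0<\eta\le\delta<1$ we have $\|D_\delta\|_\infty\le\kappa$ and $\|D_\delta-D_\eta\|_\infty\le\kappa(\delta-\eta)/\delta$.*

**Proof.** The first bound follows from (3), since $-\kappa\le\log w\le0$. Let $b'$ attain the maximum for $F_\delta(b,x)$, and let $\tilde b'$ attain it for $F_\eta(\tilde b,x)$. Use $b'$ as a candidate for $F_\eta(b,x)$ and $\tilde b'$ as a candidate for $F_\delta(\tilde b,x)$. The terms with $v$ cancel, and

$$\begin{aligned}(D_\delta-D_\eta)(b,\tilde b,x)&\le\int\big[(1-\delta)D_\delta-(1-\eta)D_\eta\big](b',\tilde b',x')\,P(dx'|x)\\&\le(1-\delta)\|D_\delta-D_\eta\|_\infty+(\delta-\eta)\kappa .\end{aligned}$$

The left side is antisymmetric in $(b,\tilde b)$, so its supremum is $\|D_\delta-D_\eta\|_\infty$. Rearranging gives the claim. ∎

To get almost sure bounds below the order $\sqrt n$, we add a multiple of the competitor's holdings to those of the investor. Let $y_n$ and $y_n^*$ be their respective holdings at time $n$ before trading. For a bounded $\mathcal F_m$-measurable $a>0$ and $n\ge m$, put

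$$M_n=H_{\delta_n}(y_n^*+ay_n,X_n)-H_{\delta_n}(y_n^*,X_n),\qquad L_n=\log(1+ae^{R_n}).$$

**Lemma 2.** *We have $|M_n-L_n|\le\kappa$ and $e^{-\kappa}L_n\le M_n\le e^\kappa L_n$. Moreover,*

$$\mathbb E\{M_{n+1}|\mathcal F_n\}\le\min\Big\{M_n+\kappa\delta_n,\ \frac{M_n}{1-\rho\delta_n}\Big\}+\kappa\gamma_n. \tag{7}$$

**Proof.** The difference $M_n-L_n$ is a value of $D_{\delta_n}$, which gives the first bound.

Put $r=ae^{R_n}$. By (2), each vector in the list

$$(1+e^\kappa r)y_n^*,\qquad y_n^*+ay_n,\qquad(1+e^{-\kappa}r)y_n^*$$

is affordable from the preceding one. By (4) and transitivity, $H_\delta$ does not increase along the list. Hence $\log(1+e^{-\kappa}r)\le M_n\le\log(1+e^\kappa r)$, and concavity of the logarithm gives the second bound. Both bounds hold with any discount in place of $\delta_n$.

Let $z_n$ and $z_n^*$ be the holdings after trading. Then $z_n^*$ attains the maximum in (4) for $y_n^*$, and $z_n^*+az_n$ is affordable from $y_n^*+ay_n$. Let $M'$ denote $M_{n+1}$ computed with the discount $\delta_n$. It follows that

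$$M_n\ge\mathbb E\{\delta_nL_{n+1}+(1-\delta_n)M'\,|\,\mathcal F_n\}.$$

Now $L_{n+1}\ge\max\{M'-\kappa,\,e^{-\kappa}M'\}$, and $M_{n+1}\le M'+\kappa\gamma_n$ by Lemma 1. This proves (7). ∎

**Proof of Theorem 1.** By (7), $M_n-\kappa A_n$ is a supermartingale. For constant $a$ this gives $\mathbb EL_n\le\mathbb EL_1+\kappa(A_n+2)$. Subtract $\log a$, let $a\to\infty$, and use $R_1\le\log(a_2/a_1)$. This proves the first claim.

Fix $J>0$. Put $n_0=1$, and let $n_{k+1}$ be the first $n$ with $A_n\ge A_{n_k}+J$. Then $A_{n_{k+1}}-A_{n_k}\le J+2$. For stopping times $n_k\le\sigma\le\tau\le n_{k+1}$, take $a=e^{-R_\sigma}$. Then $L_\sigma=\log2$ and $L_\tau\ge(R_\tau-R_\sigma)^+$. Optional stopping yields

$$\mathbb E\{(R_\tau-R_\sigma)^+|\mathcal F_\sigma\}\le B:=\kappa(J+4)+\log2. \tag{8}$$

We now use the John–Nirenberg iteration. By (8) and Markov's inequality, after any stopping time in the block, $R$ rises by $2B$ within the block with conditional probability at most $1/2$. A single increment of $R$ is at most $G=\kappa+\log(a_2/a_1)$. Therefore

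$$U_k=\max_{n_k\le n\le n_{k+1}}(R_n-R_{n_k})\quad\text{satisfies}\quad\mathbb P\{U_k\ge j(2B+G)\}\le2^{-j},\qquad j\ge1.$$

So $\sup_k\mathbb EU_k^2<\infty$, and $U_k/k\to0$ a.s.

Put $\zeta_k=(R_{n_{k+1}}-R_{n_k})^+\le U_k$. By Chow's theorem [12, Theorem 3.3.1], the averages of $\zeta_k-\mathbb E\{\zeta_k|\mathcal F_{n_k}\}$ tend to zero a.s. For $n_k\le n<n_{k+1}$ we have $R_n\le R_1+\sum_{j<k}\zeta_j+U_k$ and $A_n\ge kJ$. Hence

$$\limsup_n\frac{R_n}{A_n}\le\frac1J\limsup_k\mathbb E\{\zeta_k|\mathcal F_{n_k}\}\quad a.s. \tag{9}$$

The right side is at most $B/J$, which tends to $\kappa$ as $J\to\infty$. ∎

**Deterministic markets.** Let $p_0=0,p_1,p_2,\dots$ satisfy $|p_n-p_{n-1}|\le3\kappa$. Choose distinct numbers $\xi_n\in[1,e^{\kappa/2}]$ and put

$$x_n^{(1)}=\xi_ne^{-(p_n-p_{n-1})/2},\qquad x_n^{(j)}=\xi_ne^{(p_n-p_{n-1})/2}\quad(j\ge2).$$

These vectors are distinct and lie in $[e^{-2\kappa},e^{2\kappa}]^d$. The kernel that sends $x_n$ to $x_{n+1}$ and fixes all other points makes them a market. A common factor in the returns affects neither the decisions nor the regret. We may therefore compute with any prices whose ratio, second asset to first, is $e^{p_n}$.

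It suffices to treat $d=2$ with an arbitrary initial portfolio. Indeed, merging the identical assets $2,\dots,d$ preserves affordability. Conversely, each affordable merged trade can be carried out by moving all the copies in the same direction. So $H_\delta$ depends only on the merged holdings, and maximizers merge to maximizers.

The next lemma tells when the investor buys at once rather than later or never. Put $C=e^{9\kappa}$ and $\psi(z)=z^+-Cz^-$.

**Lemma 3.** *Let $|p_n|\le\kappa$ for all $n$. Fix a time $t$ and a discount $\delta$, let $T$ be as in Section 3, and put $r_u=p_{t+u}-p_t$. For $\sigma\in\{1,2,\dots,\infty\}$ define*

$$Z_\sigma=\begin{cases}r_T-\kappa,&T\le\sigma,\\ r_\sigma,&T>\sigma.\end{cases}$$

*If $\mathbb E\psi(Z_\sigma)>0$ for every $\sigma$, then every maximizer in (4) at time $t$ holds only the second asset.*

**Proof.** Count time from $t$, and use the first asset as the unit. Suppose that a maximizer holds a positive amount of the first asset. Scale it to total value 1, and continue it by maximizers of (4). The resulting plan maximizes $\mathbb E\log S_T$. Each of its trades converts one asset into the other at the rate $e^{-\kappa}$.

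Let $\sigma\ge1$ be the first time at which the plan sells the first asset. Until then each initial dollar is converted at most once, so $e^{-3\kappa}\le S_u\le e^{2\kappa}$ for $u\le\sigma$. If $\sigma<\infty$, the holdings $z_\sigma$ after that trade satisfy $e^{-4\kappa}\le|z_\sigma|\le e^{2\kappa}$.

Modify the plan by converting a small extra amount $\varepsilon$ of the first asset at time 0, and making the same trades at the times $0<u<\sigma$. For $u\le\sigma$ the wealth becomes $S_u+\varepsilon(e^{r_u-\kappa}-1)$. At time $\sigma$ convert $\varepsilon$ less than the original plan does. The holdings are then

$$z_\sigma+(0,\theta),\qquad\theta=\varepsilon e^{-\kappa}(e^{r_\sigma}-1).$$

By (2), we can afford $(1+e^{-\kappa}\theta/|z_\sigma|)z_\sigma$ if $\theta\ge0$, and $(1+e^{\kappa}\theta/|z_\sigma|)z_\sigma$ if $\theta<0$. From there follow the corresponding multiple of the original plan.

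We have $e^z-1=ze^{z'}$ for some $z'$ between $0$ and $z$. With the bounds above, the right derivative of $\mathbb E\log S_T$ at $\varepsilon=0$ therefore equals $\mathbb E\{\omega Z_\sigma\}$, for a random weight $\omega\in[e^{-5\kappa},e^{4\kappa}]$. This is at least $e^{-5\kappa}\mathbb E\psi(Z_\sigma)>0$, which contradicts optimality. ∎

**Proof of Theorem 2.** We keep the relative price in a band too narrow for any round trip to pay. At certain times, called baits, one asset is cheap, and it is dear at the investor's current horizon. At the next bait he looks at a later stretch of time, in which the other asset is dear.

*Construction.* Put $K=\log(20C)$, $Q=200CK$ and $h(t)=\lceil K/\delta_t\rceil\le2K/\delta_t$. Divide time into epochs $[m_j,m_{j+1})$, where $m_0=1$ and $m_{j+1}=m_j+h(m_j)$.

In epoch $j$ define *ladder times* $\tau_0<\dots<\tau_\ell$ as follows. Put $\tau_0=m_j$, and let $\tau_k$ be the first time in the epoch with $\delta_{\tau_k}\le\delta_{\tau_{k-1}}/Q$, as long as one exists. If $\ell\ge1$, the *baits* of the epoch are $t_k=\tau_k$ for $1\le k\le\ell$. If $\ell=0$, its only bait is $t_1=\tau_0$.

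Let $t_*$ be the last bait of the epoch. Put $h_0=0$ and $h_k=h(t_k)$, and attach to $t_k$ the window

$$W_k=(t_*+h_{k-1},\ t_*+h_k].$$

Since $h$ is nondecreasing, the baits and windows of epoch $j$ are disjoint and lie in $[m_j,m_{j+2})$.

Trajectory $i\in\{0,1\}$ uses the epochs $j\equiv i\pmod2$. Give all its baits alternating signs, in order of time. For a bait $t_k$ with sign $s$, where $k$ is its index within its epoch, put

$$p_{t_k}=-s\kappa\big(\tfrac34+2^{-k-2}\big),\qquad p_n=s\kappa/2\quad(n\in W_k).$$

Put $p_n=0$ at all other times. Then $|p_n|\le7\kappa/8$. Use disjoint sets of numbers $\xi_n$ for the two trajectories, so that they share one kernel, and let a fair coin choose $X_1$.

*Every bait is taken.* By symmetry consider a bait $t=t_k$ of sign $+1$. We check the condition of Lemma 3 for $\delta=\delta_t$. The construction gives:

- $\psi(Z_\sigma)\ge-2C\kappa$ always;
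- $r_u-\kappa\ge\kappa/4$ if $t+u\in W_k$;
- $r_u\ge\kappa/4$ if $t+u$ is not a bait of this trajectory;
- $r_u\ge2^{-k-3}\kappa$ if $t<t+u\le t_*$;
- $\delta(t_*-t)\le2KQ^{-k}$ and $\delta h_{k-1}\le2K/Q$.

If $t+\sigma\le t_*$, then $\mathbb P\{T\le\sigma\}\le\delta\sigma\le2KQ^{-k}\le1/2$. Since $Q^k\ge100CK2^k$,

$$\mathbb E\psi(Z_\sigma)\ge\kappa\big(2^{-k-4}-4CKQ^{-k}\big)>0.$$

Now let $t+\sigma>t_*$. On the event $t+T\in W_k$ we have $Z_\sigma\ge\kappa/4$. This is clear if $T\le\sigma$. If $T>\sigma$, then $t_*<t+\sigma<m_{j+2}$, so $t+\sigma$ is not a bait of this trajectory. Also,

$$\mathbb P\{t+T\notin W_k\}\le\delta(t_*-t+h_{k-1})+(1-\delta)^{h_k}\le\frac{4K}Q+e^{-K}=\frac{0.07}C.$$

Hence $\mathbb E\psi(Z_\sigma)\ge\kappa(0.93/4-0.14)>0$.

Thus at successive baits the strategy (5) puts its entire wealth alternately into the two assets.

*Every bait is costly.* Use the prices $e^{-p_n/2}$ and $e^{p_n/2}$, and let $\nu_1,\nu_2$ be the numbers of shares held. Initially $\nu_1+\nu_2=1$. A share sold buys at most $e^{-\kappa/8}$ shares of the other asset. So none of

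$$\nu_1+\nu_2,\qquad\nu_1+e^{-\kappa/8}\nu_2,\qquad e^{-\kappa/8}\nu_1+\nu_2$$

ever increases. From one bait to the next, the total number of shares is therefore multiplied by at most $e^{-\kappa/8}$.

The competitor keeps one share, and the two prices differ by a factor of at most $e^{7\kappa/8}$. If trajectory $i$ has $\beta_i$ baits before time $n$, then on that trajectory

$$R_n\ge\kappa(\beta_i-1)/8-7\kappa/8=\kappa(\beta_i/8-1). \tag{10}$$

*Counting the baits.* The ladder times of all epochs cut time into intervals, each starting at a ladder time. On each interval $\sum\delta_i\le2K$. Also $\sum\gamma_i\le1+\log Q$, because the last term is at most 1 and the others satisfy $\gamma_i\le\log(\delta_i/\delta_{i+1})$. A ladder time that is not a bait is followed by one that is. With $K'=2K+1+\log Q$ we get

$$A_n\le K'(2\beta_0+2\beta_1+1).$$

Averaging (10) over the two trajectories proves the theorem with $c=1/(32K')$. ∎

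**Proof of Corollary 1.** For a nonincreasing schedule, (6) is equivalent to $A_n/n\to0$. If this holds, apply Theorem 1. If it fails, then $\limsup R_n/n>0$ on at least one of the two trajectories of Theorem 2. ∎

**Proof of Theorem 3.** Here $\gamma_n=o(\delta_n)$, so $A_n\sim\sum_{i\le n}\delta_i$.

*Upper bound.* Use the blocks from the proof of Theorem 1, and put $\Lambda=e^{\rho(J+3)}$. For large $k$, taking the product and the sum over $n_k\le i<n_{k+1}$, we have

$$\prod_i(1-\rho\delta_i)^{-1}\le\Lambda,\qquad\kappa\sum_i\gamma_i\le1/\Lambda .$$

Take $a=e^{-R_{n_k}}/\Lambda$. Then $M_{n_k}\le e^\kappa/\Lambda$. The second bound in (7) gives $\mathbb E\{M_{n_{k+1}}|\mathcal F_{n_k}\}\le e^\kappa+1$. Since $\zeta_k\le\log\Lambda+L_{n_{k+1}}$, it follows that

$$\mathbb E\{\zeta_k|\mathcal F_{n_k}\}\le\rho(J+3)+e^\kappa(e^\kappa+1).$$

Insert this in (9) and let $J\to\infty$.

*Lower bound.* Put $p_1=0$, $p_2=-3\kappa$ and $p_{n+1}=p_n+\rho\delta_n$ for $n\ge2$. Use the first asset as the unit.

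At time 1 the strategy sells all of the second asset. Indeed, converting one more dollar changes the holdings at time 2 by $(e^{-\kappa},-e^{-3\kappa})\in\mathcal K$. This strictly increases the first term in (4) and does not decrease the second.

We claim that it never buys again. Fix $n\ge2$ and $\delta=\delta_n$, and put

$$q=\frac{\delta}{e^{-\rho\delta}-1+\delta},\qquad V(y)=\log(y^{(1)}+qy^{(2)}).$$

Since $1-\rho\delta<e^{-\rho\delta}<1$, we have $1<q<e^\kappa$. So trading never increases $V$, and buying the second asset strictly decreases it.

After time $n$ the return of the second asset is at most $e^{\rho\delta}$, and $e^{\rho\delta}(\delta+(1-\delta)q)=q$. By concavity of the logarithm,

$$\delta\log|z\circ x_{t+1}|+(1-\delta)V(z\circ x_{t+1})\le V(z),\qquad t\ge n.$$

By (4), the finite number $s=\sup_{y,\,t\ge n}(H_\delta(y,x_t)-V(y))$ satisfies $s\le(1-\delta)s$. Thus $s\le0$, and the value of choosing $z$ in (4) is at most $V(z)$. From holdings $(y^{(1)},0)$, any purchase therefore has value below $\log y^{(1)}$, which is the value of never trading. This proves the claim.

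Let the competitor copy the strategy until time 2, and then move everything into the second asset. For $n\ge3$ we get $R_n=\rho\sum_{i=2}^{n-1}\delta_i-\kappa$. ∎

**Proof of Theorem 4.** The set of $x$ at which $D_\delta$ converges is Borel. By ergodic decomposition we may assume in Steps 1–4 that $\pi$ is ergodic. Every set of full $\pi$-measure contains an absorbing set of full measure, and we discard null sets in this way.

We use the following form of the ergodic theorem. If a kernel $\Pi$ has an invariant probability and $f$ is bounded, then $\delta\sum_{t\ge0}(1-\delta)^t\Pi^tf$ converges a.e. as $\delta\to0$. The limit has the same integral as $f$, and it is constant in the ergodic case.

Let $E=\Delta_d\times\Delta_d\times\mathcal X$. For a function $f$ on $\Delta_d\times\mathcal X$, we read $f$ on $E$ as $f(b,x)$, and $Pf$ as $Pf(b',x)$. Call a probability $\mu$ on $E$ *closed* if its $x$-marginal is $\pi$ and $\int f\,d\mu=\int Pf\,d\mu$ for all bounded Borel $f$.

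*Step 1: occupation measures.* Start at $(b_0,X_0)=(b,x)$ and follow the maximizers of (3). Put

$$\mu_\delta^{b,x}=\delta\sum_{t\ge0}(1-\delta)^t\,\mathrm{Law}(b_t,b_{t+1},X_t).$$

Then

$$\int v\,d\mu_\delta^{b,x}=\delta F_\delta(b,x),\qquad\int(f-Pf)\,d\mu_\delta^{b,x}=\delta f(b,x)-\delta\int Pf\,d\mu_\delta^{b,x}. \tag{11}$$

Let $\mathcal C$ be a countable family of bounded Borel functions on $E$ that are continuous in $(b,b')$. Continuous functions are dense in $L^1(\pi;C(\Delta_d^2))$. So for each $\varphi\in\mathcal C$ there are continuous $\varphi_k$ on $E$ such that $e_k(x)=\max_{b,b'}|\varphi-\varphi_k|$ tends to zero in $L^1(\pi)$.

The $x$-marginal of $\mu_\delta^{b,x}$ is $\delta\sum_t(1-\delta)^tP^t(\cdot|x)$. Apply the ergodic theorem to all the $e_k$ and to a countable dense subset of $C(\mathcal X)$. We obtain the following for almost every $x$ and all $b$: if $\mu_\delta^{b,x}\to\mu$ weakly along a sequence $\delta\to0$, then $\mu$ has marginal $\pi$, and the integrals of all $\varphi\in\mathcal C$ converge to their $\mu$-integrals.

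Include in $\mathcal C$ the function $v$, and $Pf$ for $f$ in a countable dense subset of $C(\Delta_d\times\mathcal X)$. Then (11) shows that every such limit $\mu$ is closed. The same conclusions hold for the measures $\int\mu_\delta^{b,x}\pi(dx)$, whose marginal is exactly $\pi$.

*Step 2: normalization.* Fix $\bar b\in\Delta_d$. Choose $\eta_l\to0$ such that $\int\mu_{\eta_l}^{\bar b,x}\pi(dx)$ converges weakly to a closed measure $\mu_0$. Put

$$g_\delta(b,x)=D_\delta(b,\bar b,x),\qquad\lambda_\delta(x)=F_\delta(\bar b,x)-(1-\delta)PF_\delta(\bar b,x).$$

By (3) and Lemma 1,

$$|g_\delta|\le\kappa,\qquad|\lambda_\delta|\le\|v\|_\infty+\kappa,\qquad v-\lambda_\delta\le g_\delta-Pg_\delta+\kappa\delta .$$

By (11), $\int\lambda_{\eta_l}d\pi\to\int v\,d\mu_0$.

By weak compactness in $L^2$ and Mazur's lemma, suitable convex combinations of the tails of $(g_{\eta_l},\lambda_{\eta_l})$ converge for almost every $x$ and a countable dense set of $b$. By equicontinuity they converge uniformly in $b$. The limit $(g,\lambda)$ satisfies $|g|\le\kappa$ and

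$$\tilde v:=v-\lambda\le g-Pg,\qquad\int\tilde v\,d\mu_0=0. \tag{12}$$

Call a closed $\mu$ with $\int\tilde v\,d\mu=0$ a *Mather measure*.

The function $u_\delta=F_\delta-\sum_{t\ge0}(1-\delta)^tP^t\lambda$ solves (3) with $\tilde v$ in place of $v$, and $\delta u_\delta(b,x)=\int\tilde v\,d\mu_\delta^{b,x}$. By (11), every bounded Borel $f$ with $\tilde v\le f-Pf$ satisfies

$$u_\delta(b,x)\le f(b,x)-\int Pf\,d\mu_\delta^{b,x}. \tag{13}$$

Taking $f=g$ gives $u_\delta\le2\kappa$.

*Step 3: the lower limit.* Let $\mu$ be a Mather measure with $(b,x)$-marginal $\bar\mu$. By (12), $\tilde v=g-Pg$ holds $\mu$-a.e. Let $\Pi$ be the kernel that moves $(b,x)$ to $(b',x')$ by drawing $b'$ from $\mu(\cdot|b,x)$ and, independently, $x'$ from $P(\cdot|x)$. Since $\mu$ is closed, $\bar\mu$ is invariant for $\Pi$.

Averaging the Bellman inequality over $b'$ gives $u_\delta\ge g-\Pi g+(1-\delta)\Pi u_\delta$, $\bar\mu$-a.e. By iteration,

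$$u_\delta\ge g-\delta\sum_{t\ge0}(1-\delta)^t\Pi^{t+1}g\qquad\bar\mu\text{-a.e.}, \tag{14}$$

with a null set that does not depend on $\delta$.

Taking $\mu=\mu_0$ and using Lemma 1, we get $u_\delta\ge-3\kappa$ for almost every $x$ and all $b,\delta$. So $u=\liminf_{\delta\to0}u_\delta$ is bounded, and it is continuous in $b$. By Fatou's lemma, $\tilde v\le u-Pu$. By (14) and the ergodic theorem, $\int u\,d\mu\ge0$ for every Mather measure $\mu$.

*Step 4: convergence.* Add $\tilde v$ and $Pu$ to $\mathcal C$. Take $x$ outside the exceptional null sets, and any $b$. Choose a sequence $\delta\to0$ along which $u_\delta(b,x)$ tends to its upper limit and $\mu_\delta^{b,x}$ converges weakly to some $\mu$. Then $\int\tilde v\,d\mu=\lim\delta u_\delta(b,x)=0$, so $\mu$ is a Mather measure. By (13) with $f=u$,

$$\limsup_{\delta\to0}u_\delta(b,x)\le u(b,x)-\int Pu\,d\mu=u(b,x)-\int u\,d\mu\le u(b,x).$$

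So $u_\delta(\cdot,x)$ converges, and equicontinuity makes the convergence uniform. The same follows for $D_\delta(b,\tilde b,x)=u_\delta(b,x)-u_\delta(\tilde b,x)$.

*Step 5: optimality.* Return to a general stationary market, and put

$$\varepsilon_\eta(x)=\sup_{\delta,\delta'\le\eta}\ \max_{b,\tilde b}|D_\delta-D_{\delta'}|(b,\tilde b,x).$$

Then $\varepsilon_\eta\le2\kappa$, and $\varepsilon_\eta\downarrow0$ $\pi$-a.e. as $\eta\downarrow0$. The process $Y_n=R_n+D_{\delta_n}(b_n,b_n^*,X_n)$ has bounded increments. By (3) and (5),

$$\mathbb E\{R_{n+1}+(1-\delta_n)D_{\delta_n}(b_{n+1},b_{n+1}^*,X_{n+1})\,|\,\mathcal F_n\}\le Y_n .$$

Once $\delta_n,\delta_{n+1}\le\eta$, this gives

$$\mathbb E\{Y_{n+1}-\varepsilon_\eta(X_{n+1})\,|\,\mathcal F_n\}\le Y_n+\kappa\delta_n .$$

The theorems of Chow and Birkhoff now yield $\limsup_n R_n/n\le\mathbb E\{\varepsilon_\eta(X_1)|\mathcal I\}$ a.s., where $\mathcal I$ is the invariant $\sigma$-field. Letting $\eta\downarrow0$ along a sequence completes the proof. ∎
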